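# The Price of Controlling the Condition Number in Stochastic Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic quasi-Newton methods such as VARCHEN multiply a gradient estimate by a positive definite matrix whose condition number is kept below a limit $\kappa$. We determine, up to logarithmic factors and for the ranges of $\kappa$ below, the best dimension-free complexity that this design permits on smooth nonconvex problems. The matrices are arbitrary, provided that each is chosen before the current batch is drawn, and the problem is examined only at iterates and snapshot points. With SVRG estimates, $N$ components and $1\le\kappa\le N^{1/4}$, reaching gradient norm $\epsilon$ costs $\tilde\Theta(N+(N/\kappa)^{2/3}\epsilon^{-2})$ sample gradients. With plain mini-batch estimates, noise bounded by $\sigma$ and $1\le\kappa\le\sqrt{\sigma/\epsilon}$, the cost is $\tilde\Theta(\sigma^2\kappa^{-2}\epsilon^{-4})$, apart from an additive $O(\sigma^2\epsilon^{-2})$ in the upper bound. The lower bounds hold even if exact derivatives at the visited points are free. Hence these methods can attain the complexity of SPIDER only if their matrices become ill-conditioned.

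## 1. Introduction and Related Work

Our subject is the search for a point with $\|\nabla f(x)\|\le\epsilon$, where $f:\mathbb R^n\to\mathbb R$ is possibly nonconvex and

$$
f(x)=\mathbb E_\xi[F(x,\xi)]\ \ \text{(online)}\qquad\text{or}\qquad f(x)=\frac1N\sum_{i=1}^N F(x,i)\ \ \text{(finite sum)}.
$$

Every $F(\cdot,\xi)$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$. In the online case, $\sigma$ is the noise level. We write $\Gamma=L\Delta/\epsilon^2$.

Wang et al. [15] analyzed iterations $x_{k+1}=x_k-\alpha_kH_kg_k$ in which $g_k$ is a gradient estimate and the eigenvalues of $H_k$ stay in a fixed interval. Lotfi et al. [9] built their algorithm VARCHEN around this requirement. It applies a damped L-BFGS matrix to the SVRG estimate [6], tracks bounds on the extreme eigenvalues, and discards curvature pairs when the bounds leave a window $[\lambda_{\min},\lambda_{\max}]$. Its purpose is to balance the quality of $H_k$ against its conditioning, and its authors propose sharper eigenvalue bounds as future work. We ask what the best possible choice of $H_k$ can achieve for a given ratio $\kappa=\lambda_{\max}/\lambda_{\min}$.

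The available upper bounds get worse as $\kappa$ grows. For mini-batch gradients, [15] gives $O(\kappa^2\Gamma\sigma^2/\epsilon^2)$ samples. For finite sums, SVRG needs $O(N+N^{2/3}\Gamma)$ sample gradients [13], and its preconditioned versions have the same bound with extra factors that depend on $\kappa$ [14, 15]. Recursive estimates [5, 11] do better: SPIDER needs $O(N+\sqrt N\,\Gamma)$ for finite sums and $O(\sigma^2/\epsilon^2+\Gamma\sigma/\epsilon)$ online.

Lower bounds for general algorithms match SPIDER. This is known for finite sums with smooth components [12], and online under mean-square smoothness [1]. Such bounds cannot detect the effect of $\kappa$. The closest result to ours is that of Drori and Shamir [4], who use high-dimensional noise to prove an $\Omega(\epsilon^{-4})$ bound for SGD with scalar, possibly adaptive, step sizes. Their result does not cover matrices, which can amplify the signal relative to the noise and can undo earlier noise. That preconditioning can damp noise has been observed before, for example in [8].

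### Our contributions:

- **Lower bounds in terms of the window.** For the methods of Definition 1, we prove $\Omega(N+(N/\kappa)^{2/3}\Gamma/\log\Gamma)$ for finite sums with $\kappa\le N^{1/4}$, and $\Omega(\Gamma\sigma^2/(\kappa^2\epsilon^2\log^2\Gamma))$ online. The matrices, step sizes, batch sizes and epoch lengths may all be adaptive. The dimension is unrestricted.
- **A matching method.** A member of the class, which may reject a step after seeing its batch, attains both bounds up to the logarithms. This holds for $\kappa\le N^{1/4}$ and $\kappa\le\sqrt{\sigma/\epsilon}$ respectively, with an additive start-up cost online.
- **The conditioning needed for the SPIDER rates.** When $\Gamma$ is large, a condition number of order $N^{1/4}$, or $\sqrt{\sigma/\epsilon}$ online, is sufficient within the class and is necessary up to logarithms.

**Notation.** Norms are Euclidean or spectral, and $t_+=\max(t,0)$. The coordinate vectors are $e_i$ and the all-ones vector is $\mathbf 1$. We set $\cos^2(a,b)=(a^\top b)^2/(\|a\|^2\|b\|^2)$, with value $0$ if either vector vanishes. For a batch $\xi$, the average of its sample gradients at $x$ is $g(x,\xi)$.

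## 2. Formulation of the class of methods

**Assumption 1.** Every $F(\cdot,\xi)$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$. In the online case, $\|\nabla F(x,\xi)-\nabla f(x)\|\le\sigma$ for all $x$ and $\xi$.

**Definition 1.** A *$\kappa$-controlled method* for finite sums proceeds in epochs. It opens an epoch by choosing any *anchor* (snapshot point) $\tilde x$ and then any first iterate. It then performs any number of steps of the following form.

1. Choose a batch size $m_k\ge1$ and a symmetric $H_k\succ0$ with $\lambda_{\max}(H_k)\le\kappa\,\lambda_{\min}(H_k)$.
2. Draw a batch $\xi_k$ of $m_k$ independent samples, independently of the past, and form $g_k=g(x_k,\xi_k)-g(\tilde x,\xi_k)+\nabla f(\tilde x)$.
3. Choose $\alpha_k\in\mathbb R$ and set $x_{k+1}=x_k-\alpha_kH_kg_k$.

In the online case there is one epoch, there is no anchor, and $g_k=g(x_k,\xi_k)$.

Anchors and iterates are called *visited* points. Every choice, including the final output, is a measurable function of a random seed, the samples drawn so far, and the values and existing derivatives of $f$ and of all $F(\cdot,\xi)$ at the points visited so far. The method is defined in every dimension. Its *cost* is $\sum_km_k$, plus $N$ per epoch for finite sums.

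In the lower bounds, then, all work spent on constructing $H_k$ is free. In the upper bounds we count every sample gradient evaluated. The definition does not cover momentum terms, trial points of a line search, or matrices that depend on the current batch.

VARCHEN with independent sampling belongs to the class, by the eigenvalue bounds of [9]. We recall why. Suppose its initial matrices are multiples of $I$ with factors in a fixed interval $[\underline\gamma,\overline\gamma]$, and let $\eta$ be its damping parameter. Its damped pairs satisfy $s^\top\hat y\ge c_1\|s\|^2$ and $\|\hat y\|\le c_2\|s\|$, with $c_1=\eta/\overline\gamma$ and $c_2=L+1/\underline\gamma$. One BFGS update therefore gives

$$
\|H_+\|\le(1+c_2/c_1)^2\|H\|+1/c_1,\qquad \|H_+^{-1}\|\le\|H^{-1}\|+c_2^2/c_1 .
$$

With memory $p$, the method is $\kappa_0$-controlled for some $\kappa_0=\kappa_0(L,p,\eta,\underline\gamma,\overline\gamma)$, whichever pairs it discards.

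## 3. A hard problem for methods with controlled condition number

We build a function that forces the method to visit $T$ small balls, called *gates*, placed along a line. We then add noise that makes the gates hard to hit. At distance $J$ from the anchor, moving from one gate to the next will take about $J^2/\kappa^2$ samples. An epoch of cost $N$ then covers about $J=(N\kappa^2)^{1/3}$ gates. All proofs are in Appendix A.

Hiding a chain of coordinates along random directions is a standard technique [2], and maximum-type chains go back to [10]. Here the gradient must also be bounded independently of $T$, because a large gradient would help the method to aim. Lipschitz chains also appear in lower bounds for nonsmooth problems [7]. We need a smooth one with gates, and construct it directly.

Let $h(t)=0$ for $t\le0$, $h(t)=t^2/2$ on $[0,1]$, and $h(t)=t-\frac12$ for $t\ge1$. Fix $T\ge2$ and put

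$$
S=\lceil\log_2(50T)\rceil,\qquad \epsilon_T=\frac1{36\sqrt S},\qquad R=\frac{138\,T}{\epsilon_T}.
$$

The variable is $x=(v_1,\dots,v_T,w)\in(\mathbb R^{n_0})^T\times\mathbb R^D$. Given unit vectors $\omega_1,\dots,\omega_T\in\mathbb R^{n_0}$, the hidden coordinates are $z_i=\omega_i^\top v_i$. The gate centers are $a_j=18j\,e_1\in\mathbb R^D$. Let $b_j\in\mathbb R^T$ have entries $(z_i-1)_+$ for $i>j$ and $0$ for $i\le j$, and set

$$
r_j=h(\|w-a_j\|),\qquad \delta_j=\|b_j\|,\qquad \nu=\operatorname{dist}\big(z,[-1,\infty)^T\big).
$$

Define

$$
\begin{aligned}
\ell_j(x)&=-25j+r_j-h(z_{j+1}+4-r_j)-h(\delta_j)+h(\nu),\qquad 0\le j<T,\\
\ell_T(x)&=-25T+2h(\|x\|-R),\\
\varphi(x)&=\max_{0\le j\le T}\ell_j(x),\qquad\quad \Phi(x)=\min_y\big\{\varphi(y)+8\|y-x\|^2\big\}.
\end{aligned}
$$

Let $\varphi^{(j)}$ and $\Phi^{(j)}$ be given by the same formulas with $z_i$ replaced by $0$ for all $i>j$. They involve only $\omega_1,\dots,\omega_j$, and $\Phi^{(T)}=\Phi$.

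**Lemma 1.** *For all unit vectors $\omega_1,\dots,\omega_T$:*

- *(a) $\|\nabla\Phi\|\le4$ everywhere, $\nabla\Phi$ is $16$-Lipschitz, and $\Phi(0)-\inf\Phi\le25T$.*
- *(b) If $z_T\le1$ at $x$, then $\|\nabla\Phi(x)\|\ge\epsilon_T$.*
- *(c) Let $0\le j<T$. If $|z_i|\le\frac12$ for all $i>j$ and $\|w-a_j\|\ge6$, then $\Phi=\Phi^{(j)}$ near $x$.*
- *(d) If $\|x\|\ge7R$, then $\|\nabla\Phi(x)\|=2$, and $\Phi=\Phi^{(j)}$ near $x$ for every $j$.*

For finite sums, take $D=2^N$ and the Jordan–Wigner matrices

$$
A_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(N-i)} .
$$

They are symmetric, square to $I$, and anticommute. Thus $A(t)=\sum_it_iA_i$ satisfies $\|A(t)w\|=\|t\|\,\|w\|$. For the online case, fix $\sigma_0>0$ and take an integer $D\ge\sigma_0^2/16$. The sample functions are

$$
F(x,i)=\Phi(x)+2\,w^\top A(e_i-\mathbf 1/N)\,w,\qquad i\in\{1,\dots,N\}\quad\text{(finite sum)},\tag{1}
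$$

$$
F(x,i)=\Phi(x)+\sigma_0\,(e_i-\mathbf 1/D)^\top w,\qquad i\text{ uniform in }\{1,\dots,D\}\quad\text{(online)}.\tag{2}
$$

In both cases the mean is $\Phi$ and the sample gradients are $20$-Lipschitz. The noise in (2) has norm at most $\sigma_0$.

We attach a *gate count* to each run. It starts at $0$. When it equals $j<T$ and the method visits a point with $\|w-a_j\|<6$, it becomes $j+1$.

**Lemma 2.** *Consider a $\kappa$-controlled method of cost at most $B$ on (1) or (2), and let $n_0\ge3136R^2(B+1)$. There are $\omega_1,\dots,\omega_T$ such that, with probability at least $7/8$, either the gate count reaches $T$, or the output and all visited points satisfy $\|\nabla\Phi\|\ge\epsilon_T$.*

The condition number enters only through the next lemma, which limits how well a step can be aimed.

**Lemma 3.** *Fix a point $x$, a vector $a\in\mathbb R^D$, a number $\rho>0$, a linear isometry $U:\mathbb R^M\to\mathbb R^D$, and a symmetric $H\succ0$ of condition number at most $\kappa$. Let $\pi$ be the empirical distribution of $m$ independent uniform draws from $\{1,\dots,M\}$, and let $\zeta=4\rho\,U(\pi-\mathbf 1/M)$. If $d$ is the $w$-block of $H(\nabla\Phi(x)+(0,\zeta))$, then*

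$$
\mathbb E\cos^2(a,d)\le8\kappa^2m\Big(\frac1{\rho^2}+\frac1M\Big).
$$

**Lemma 4.** *For all $\omega_1,\dots,\omega_T$, the gate count of a $\kappa$-controlled method of cost at most $B$ reaches $T$ with probability at most $1/8$ in each of these cases:*

- *(a) on problem (1), if $\kappa\le N^{1/4}$ and $B\le T(N/\kappa)^{2/3}/376$;*
- *(b) on problem (2), if $B\le T\sigma_0^2/(6000\kappa^2)$.*

## 4. Complexity Analysis

Rescaling the problems of Section 3 gives our main result.

**Theorem 5.** *There are absolute constants $c,\Gamma_0>0$ with the following property. Let $\Gamma\ge\Gamma_0$ and $\kappa\ge1$, and consider a $\kappa$-controlled method whose cost never exceeds*

$$
c\Big(N+\Big(\frac N\kappa\Big)^{2/3}\frac{\Gamma}{\log\Gamma}\Big)\quad\text{(finite sum, }\kappa\le N^{1/4}),\qquad\text{or}\qquad c\,\frac{\sigma^2}{\kappa^2\epsilon^2}\,\frac{\Gamma}{\log^2\Gamma}\quad\text{(online)}.
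$$

*Then there is a problem satisfying Assumption 1, in some finite dimension, on which with probability at least $3/4$ the output and all visited points have $\|\nabla f\|>\epsilon$.*

Algorithm 1 shows that the dependence on $\kappa$ is correct. It borrows the recursive estimate of SARAH [11] and the normalized steps of SPIDER [5]. The recursive estimate serves only to orient $H_k$ and to accept or reject the step. The matrix $H_k$ is the BFGS update of $I$ with the single pair $(s,y)=(\kappa u_k,u_k)$.

> **Algorithm 1. A $\kappa$-controlled method with one amplified direction**
>
> Set $q=\lceil(N\kappa^2)^{1/3}\rceil$ (finite sum) or $q=\lceil2\sigma/\epsilon\rceil$ (online). Set $C=2^{22}$, $m=\lceil Cq^2/\kappa^2\rceil$, $\tau=\epsilon/(4L)$, $K=\lceil4096\,\Gamma\rceil$ and $x_0=0$.
>
> For $k=0,\dots,K-1$:
>
> 1. If $q$ divides $k$, refresh the estimate $\hat g_k$. For a finite sum, open an epoch at $\tilde x=x_k$ and set $\hat g_k=\nabla f(x_k)$. Online, let $\hat g_k$ be the average of $Cq^2$ fresh sample gradients at $x_k$.
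> 2. Otherwise set $\hat g_k=\hat g_{k-1}+g(x_k,\xi_k')-g(x_{k-1},\xi_k')$, with a fresh batch $\xi_k'$ of size $m$.
> 3. Set $u_k=\hat g_k/\|\hat g_k\|$ (any unit vector if $\hat g_k=0$) and $H_k=I+(\kappa-1)u_ku_k^\top$.
> 4. Draw a fresh batch $\xi_k$ of size $m$ and form $g_k$ as in Definition 1.
> 5. If $\|\hat g_k\|\ge3\epsilon/4$ and $u_k^\top H_kg_k>\|H_kg_k\|/2$, *accept* and set $\alpha_k=\tau/\|H_kg_k\|$. Otherwise set $\alpha_k=0$.
> 6. Set $x_{k+1}=x_k-\alpha_kH_kg_k$.
>
> Return one of $x_0,\dots,x_{K-1}$, uniformly at random.

**Theorem 6.** *Let Assumption 1 hold and $\Gamma\ge1$. Suppose $1\le\kappa\le N^{1/4}$ (finite sum) or $1\le\kappa\le\sqrt{\sigma/\epsilon}$ (online). Then Algorithm 1 is $\kappa$-controlled and returns a point with $\|\nabla f\|\le\epsilon$ with probability at least $3/4$. The total number of sample gradients it evaluates is*

$$
O\Big(N+\Big(\frac N\kappa\Big)^{2/3}\Gamma\Big)\quad\text{(finite sum)},\qquad O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sigma^2}{\kappa^2\epsilon^2}\,\Gamma\Big)\quad\text{(online)}.
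$$

The acceptance test alone cannot explain the gain, since Theorem 5 also allows it when $\kappa=1$. Comparing the two theorems gives the following.

**Corollary 7.** *Consider $\kappa$-controlled methods that succeed with probability at least $3/4$ on all problems satisfying Assumption 1, and let $\Gamma\ge\Gamma_0$.*

- *(a) For finite sums with $\Gamma\ge\sqrt N$, cost $O(\sqrt N\,\Gamma)$ is attainable with $\kappa=N^{1/4}$, and it requires $\kappa=\Omega(N^{1/4}/\log^{3/2}\Gamma)$.*
- *(b) Online, with $\Gamma\ge\sigma/\epsilon\ge1$, cost $O(\Gamma\sigma/\epsilon)$ is attainable with $\kappa=\sqrt{\sigma/\epsilon}$, and it requires $\kappa=\Omega(\sqrt{\sigma/\epsilon}/\log\Gamma)$.*

## 5. Consequences for VARCHEN

Fix $L$ and the memory, damping parameter and scaling interval of VARCHEN, and let $\kappa_0$ be as in Section 2. For $N\ge\kappa_0^4$ and $\Gamma\ge\Gamma_0$, its worst-case cost is $\Omega((N/\kappa_0)^{2/3}\Gamma/\log\Gamma)$ under any choice of step sizes and batch sizes. The bound survives if the eigenvalue estimates are replaced by exact eigenvalues or the deletion rule is changed. It also survives if $H_k$ is built from exact Hessians, as long as the limit $\kappa_0$ is kept. To improve the power of $N$, that limit must grow with $N$.

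In our notation, the iteration bound stated in [9] is $O(\epsilon^{-2/(1-\beta)})$ for $\beta\in(\frac12,1)$, so its exponent exceeds $4$. It is inherited from the mini-batch framework of [15]. By Theorem 5, no choice of matrices within a fixed window lowers the exponent of the sample complexity below $4$ in that framework. This is true even for additive noise, where same-batch gradient differences are exact.

These are worst-case statements about growing $N$ and $1/\epsilon$. The experiments of [9] use a window of ratio $10^{10}$ with $N=50{,}000$, which lies outside the range $\kappa\le N^{1/4}$.

## 6. Conclusion

For $\kappa$-controlled methods, a wider eigenvalue window lowers the best attainable complexity. Up to logarithms, the gain is $\kappa^{2/3}$ with SVRG estimates and $\kappa^2$ with mini-batch estimates, until the SPIDER rates are reached. In Algorithm 1 the gain comes from amplifying the gradient relative to the noise. That algorithm is meant to establish tightness, since an unconstrained method could step along $\hat g_k$ directly.

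We leave three questions open. The first is whether the logarithms can be removed. The second is whether the finite-sum bound holds in polynomial dimension, as our construction needs dimension above $2^N$. The third is whether Theorem 6 can be matched when $\alpha_k$, like $H_k$, is fixed before the batch is drawn.

## Appendix A. Proofs

### Proof of Lemma 1

For a nonempty closed convex set $\mathcal C$, the function $h(\operatorname{dist}(\cdot,\mathcal C))$ is the Moreau envelope of the distance to $\mathcal C$. Its gradient is $1$-Lipschitz and has norm $\min(1,\operatorname{dist}(\cdot,\mathcal C))$. This applies to $r_j$, $h(\delta_j)$, $h(\nu)$ and $h(\|x\|-R)$. The linear map $x\mapsto(z,w)$ has orthonormal rows, so for $j<T$ we may compute in the variables $(z,w)$.

**(a)** Put $\theta_j=h'(z_{j+1}+4-r_j)\in[0,1]$. For $j<T$,

$$
\nabla_z\ell_j=-\theta_je_{j+1}-\nabla_z h(\delta_j)+\nabla_z h(\nu),\qquad \nabla_w\ell_j=(1+\theta_j)\nabla r_j .\tag{3}
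$$

Each of the three terms of $\nabla_z\ell_j$ has nonpositive entries and norm at most $1$. Hence $\|\nabla\ell_j\|\le\sqrt{13}<4$. The gradient of $h(z_{j+1}+4-r_j)$ is $3$-Lipschitz, so $\nabla\ell_j$ is $6$-Lipschitz. Both bounds also hold for $\ell_T$. In particular, $\varphi+3\|\cdot\|^2$ is convex.

We use a standard fact about such weakly convex functions [3]: the minimizer $y$ in the definition of $\Phi(x)$ is unique, $\Phi$ is differentiable, and $\nabla\Phi(x)=16(x-y)\in\partial\varphi(y)$. Since $\varphi$ is a finite maximum of smooth functions,

$$
\nabla\Phi(x)\in\operatorname{conv}\{\nabla\ell_i(y):\ell_i(y)=\varphi(y)\},\qquad \|x-y\|\le\tfrac14 .\tag{4}
$$

So $\|\nabla\Phi\|\le4$. The same statements hold for each $\varphi^{(j)}$ and $\Phi^{(j)}$.

For points $x,x'$ with minimizers $y,y'$, let $a=y-y'$ and $b=(\nabla\Phi(x)-\nabla\Phi(x'))/16$. Convexity of $\varphi+3\|\cdot\|^2$ gives $16\,a^\top b\ge-6\|a\|^2$. Therefore

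$$
\|x-x'\|^2=\|a+b\|^2\ge\tfrac14\|a\|^2+\|b\|^2,
$$

and $\nabla\Phi$ is $16$-Lipschitz. Finally, $\Phi\ge-25T$ and $\Phi(0)\le\varphi(0)\le0$.

**An ordering of the pieces.** Suppose that $\delta_j\le1$ at some point, where $j<T$. Then $z_{j+1}\le2$, and since $h(6)+h(1)=6$,

$$
\ell_j\ge-25j+r_j-6+h(\nu).\tag{5}
$$

For every $i<T$ we have $r_i\le r_j+18|i-j|$, so

$$
\ell_i\le-25i+r_j+18|i-j|-h(\delta_i)+h(\nu).\tag{6}
$$

Subtracting gives

$$
\ell_j-\ell_i\ge7(i-j)-6>0\qquad\text{for }j<i<T.\tag{7}
$$

**(b)** All quantities in this part are evaluated at the minimizer $y$ of (4). There $z_T\le2$, so $\delta_{T-1}\le1$. Let $j$ be the least index with $\delta_j\le1$. Call $i$ *active* if $\ell_i=\varphi$. By (7), the active indices lie in $\{0,\dots,j\}\cup\{T\}$. For an active $i<j$, inequalities (5) and (6) give $h(\delta_i)\le43(j-i)+6$. Hence

$$
1<\delta_i<50T.\tag{8}
$$

First let $G=\sum_{i\le j}\lambda_i\nabla\ell_i$ be a convex combination of active gradients with indices below $T$. Put $\mu=\sum_{i<j}\lambda_i$. We bound $\|G\|$ in two ways.

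By the signs in (3), the $z$-block of $-G$ dominates $\sum_{i<j}\lambda_ib_i/\delta_i\ge0$ entrywise. For $i\le i'<j$, the unit vectors $b_i/\delta_i$ and $b_{i'}/\delta_{i'}$ have inner product $\delta_{i'}/\delta_i\ge0$. Group the active $i<j$ by the interval $[2^s,2^{s+1})$ that contains $\delta_i$. By (8) there are at most $S$ groups, and inner products within a group are at least $\frac12$. If $\mu_s$ is the total weight of group $s$, then

$$
\|G\|^2\ge\frac12\sum_s\mu_s^2\ge\frac{\mu^2}{2S}.
$$

Next, $\|\nabla\ell_j\|\ge1$. This follows at once from (3) if $\|w-a_j\|\ge1$ or $\nu\ge1$. Otherwise $r_j\le\frac12$ and $z_{j+1}\ge-2$, so $\theta_j=1$, and it follows again from (3). Thus $\|G\|\ge(1-\mu)-4\mu$.

Using the second bound for $\mu\le\frac16$ and the first for $\mu>\frac16$, we get

$$
\|G\|\ge\frac1{6\sqrt{2S}}\ge4\epsilon_T .
$$

This proves (b) when $T$ is inactive.

If $T$ is active, then (5) gives $2h(\|y\|-R)\ge19$. Hence $\|y\|\ge R+1$ and $\nabla\ell_T=2y/\|y\|$. We are done if no other index is active. Otherwise

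$$
\nabla\Phi(x)=2t\,y/\|y\|+(1-t)G
$$

for some $t\in[0,1]$ and some $G$ as above. For an active $i\le j$ we have

$$
z_{i+1}\le\delta_i+1,\qquad z^\top\nabla_z h(\delta_i)\le\delta_i+\sqrt T,\qquad z^\top\nabla_z h(\nu)\ge0,\qquad w^\top\nabla r_i\ge-\|a_i\|.
$$

With (3) and $\delta_i<50T$, these give

$$
y^\top\nabla\ell_i\ge-(2\delta_i+1+\sqrt T+36T)\ge-138T .
$$

So $y^\top G/\|y\|\ge-138T/R=-\epsilon_T$. If $t\ge\epsilon_T$, the component of $\nabla\Phi(x)$ along $y$ is at least $2t-\epsilon_T\ge\epsilon_T$. If $t<\epsilon_T$, then

$$
\|\nabla\Phi(x)\|\ge4\epsilon_T(1-t)-2t\ge4\epsilon_T-3t\ge\epsilon_T .
$$

**(c)** Consider the ball of radius $\frac12$ around $x$. On it, $|z_i|\le1$ for $i>j$. These coordinates therefore affect neither $\nu$ nor any of $\delta_0,\dots,\delta_{T-1}$, and $\delta_j=0$. By (7), the pieces with indices $j+1,\dots,T-1$ are inactive, both in $\varphi$ and in $\varphi^{(j)}$.

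Also $r_j\ge h(5.5)=5$ on the ball, so $h(z_{j+1}+4-r_j)=0$. The remaining pieces are thus the same in $\varphi$ and $\varphi^{(j)}$, and the two functions agree on the ball. By (4), $\Phi=\Phi^{(j)}$ on the ball of radius $\frac14$.

**(d)** For $i<T$ we have $\ell_i(y)\le\|w\|+\|z\|\le\sqrt2\|y\|$, and this remains true when coordinates of $z$ are replaced by zero. On the other hand, $\ell_T(y)\ge2\|y\|-3R$. So only $\ell_T$ is active when $\|y\|\ge6R$, and (4) gives the claim. ∎

### Proof of Lemma 2

Draw the $\omega_i$ independently and uniformly from the unit sphere. A run produces at most $2B+2$ points, counting the output.

Define a simulated run with the same seed and samples. At each visited point we first update the gate count. If its new value is $j$, we then compute all information at that point from $\Phi^{(j)}$ in place of $\Phi$. We stop the simulation after $2B+2$ points, or earlier if the method stops or is undefined on the answers it has received.

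Call a point of the simulated run *bad* if $\|x\|<7R$ and $|z_i|>\frac12$ for some $i>j$, where $j$ is the count just before that point. Consider the $t$-th point. The event that the preceding count equals $j$, and the point itself on that event, are determined by the seed, the samples and $\omega_1,\dots,\omega_j$. Conditionally on these, $\mathbb E z_i^2=\|v_i\|^2/n_0$ for $i>j$.

By Markov's inequality, the $t$-th point is bad with probability at most $4(7R)^2/n_0$. The probability that some point is bad is therefore at most $196R^2(2B+2)/n_0\le\frac18$.

Suppose that no point is bad. We check that every simulated answer is correct. Let $j$ be the count before the visit.

- If $\|x\|\ge7R$, use Lemma 1(d).
- If the new count is $T$, use $\Phi^{(T)}=\Phi$.
- Otherwise, if the count stays at $j$, then $\|w-a_j\|\ge6$, and Lemma 1(c) applies with index $j$.
- Otherwise $\|w-a_j\|<6$, so $\|w-a_{j+1}\|>12$, and Lemma 1(c) applies with index $j+1$.

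By induction, the simulated and true runs coincide. If the count stays below $T$, then the output and each visited point satisfy $\|x\|\ge7R$ or $|z_T|\le\frac12$. Lemma 1(b) and (d) give $\|\nabla\Phi\|\ge\epsilon_T$ at all of them.

The stated alternative thus has probability at least $7/8$ on average over the $\omega_i$, and hence for some fixed choice of them. ∎

### Proof of Lemma 3

The bound is trivial unless $m\le M/2$ and $\rho^2\ge8\kappa^2m$, so assume both. Rescale $H$ so that $I\preceq H\preceq\kappa I$. Its diagonal block $W$ for the variable $w$ also satisfies $I\preceq W\preceq\kappa I$. We have $d=d_0+W\zeta$, where $d_0$ is deterministic and $\|d_0\|\le4\kappa$ by Lemma 1(a).

The vector $\pi$ has at most $m$ nonzero entries, so

$$
\|\pi-\mathbf 1/M\|^2=\|\pi\|^2-\frac1M\ge\frac1m-\frac1M\ge\frac1{2m}.
$$

Hence $\|W\zeta\|\ge\|\zeta\|\ge4\rho/\sqrt{2m}\ge8\kappa$. It follows that, for every batch,

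$$
\|d\|^2\ge\tfrac14\|\zeta\|^2\ge\frac{2\rho^2}{m}.
$$

We may assume $\|a\|=1$. Put $t=U^\top Wa$, so that $\|t\|\le\kappa$. The variable $a^\top W\zeta=4\rho\,t^\top(\pi-\mathbf 1/M)$ has mean zero and variance at most $16\rho^2\|t\|^2/(mM)$. Therefore

$$
\mathbb E\cos^2(a,d)\le\frac m{2\rho^2}\Big(16\kappa^2+\frac{16\kappa^2\rho^2}{mM}\Big)=\frac{8\kappa^2m}{\rho^2}+\frac{8\kappa^2}M .
$$

This implies the claim, since $m\ge1$. ∎

### Proof of Lemma 4

Let $w_k$, $\tilde w$ and $d_k$ be the $w$-blocks of $x_k$, $\tilde x$ and $H_kg_k$. Whatever $\alpha_k$ is, $w_{k+1}$ lies on the line through $w_k$ in direction $d_k$. So for every $a\in\mathbb R^D$,

$$
\|w_{k+1}-a\|^2\ge\big(1-\cos^2(w_k-a,d_k)\big)\|w_k-a\|^2 .
$$

Recall that $\prod_l(1-t_l)\ge1-\sum_lt_l$ for $t_l\in[0,1]$. For iterates $k<k'$ of one epoch with $w_k\ne a$, we obtain

$$
\|w_{k'}-a\|\le\tfrac12\|w_k-a\|\quad\Longrightarrow\quad\sum_{l=k}^{k'-1}\cos^2(w_l-a,d_l)\ge\tfrac34 .\tag{9}
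$$

Write $a^{(l)}=a_j$, where $j$ is the gate count just after $x_l$ is visited. This point is determined before the batch $\xi_l$ is drawn.

**(a)** Put $J=(N\kappa^2)^{1/3}$. Then $J\ge1$, and $J^2\le N$ because $\kappa\le N^{1/4}$. For each step $l$, define

$$
Z_l=\cos^2(w_l-\tilde w,d_l)+\cos^2(w_l-a^{(l)},d_l)\quad\text{if }\|w_l-\tilde w\|\ge J,
$$

and $Z_l=0$ otherwise.

On problem (1), the error $g_l-\nabla\Phi(x_l)$ lies in the $w$-block and equals $4A(\pi-\mathbf 1/N)(w_l-\tilde w)$, where $\pi$ is the empirical distribution of the batch. This has the form required by Lemma 3, with $M=N$, $\rho=\|w_l-\tilde w\|$ and $Ut=A(t)(w_l-\tilde w)/\rho$. Applying the lemma conditionally on the past and summing over the steps gives

$$
\mathbb E\sum_lZ_l\le16\kappa^2\Big(\frac1{J^2}+\frac1N\Big)B\le\frac{32\kappa^2B}{J^2}.\tag{10}
$$

Now consider the increments of the gate count within one epoch. Set aside:

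- the increment at the anchor, if there is one;
- the last increment at an iterate;
- every increment from $j$ to $j+1$ with $\|a_j-\tilde w\|\le2J+6$.

The centers are spaced $18$ apart on a line, so we have set aside at most $3+(4J+12)/18\le4J$ increments.

Take any other increment, from $j$ to $j+1$ at the iterate $x_k$. Then $\|w_k-\tilde w\|>2J$ and $\|w_k-a_{j+1}\|>12$. The next increment occurs at an iterate $x_{k'}$ of the same epoch, where $\|w_{k'}-a_{j+1}\|<6$. There are two cases.

- Some $k''\in(k,k']$ has $\|w_{k''}-\tilde w\|<J$. Take the first such index, and apply (9) from $k$ to $k''$ with $a=\tilde w$.
- There is no such index. Apply (9) from $k$ to $k'$ with $a=a_{j+1}$, which equals $a^{(l)}$ for $k\le l<k'$.

In both cases $\sum_{l=k}^{k'-1}Z_l\ge\frac34$. These ranges of steps are disjoint for different increments.

There are at most $B/N$ epochs. By (10), the expected final count is at most

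$$
\frac{4JB}N+\frac43\cdot\frac{32\kappa^2B}{J^2}\le47\,B\Big(\frac\kappa N\Big)^{2/3}\le\frac T8 .
$$

Markov's inequality completes this case.

**(b)** Let $Z_l=\cos^2(w_l-a^{(l)},d_l)$. On problem (2), Lemma 3 applies with $M=D$, $U=I$ and $\rho=\sigma_0/4$. Since $D\ge\rho^2$, it gives $\mathbb E\sum_lZ_l\le256\kappa^2B/\sigma_0^2$.

By (9), the $Z_l$ between two consecutive increments sum to at least $\frac34$. If the count reaches $T$, then $\sum_lZ_l\ge\frac34(T-1)\ge\frac38T$. By Markov's inequality, this has probability at most $2048\kappa^2B/(3T\sigma_0^2)\le\frac18$. ∎

### Proof of Theorem 5

Put $\tau=40\epsilon/(L\epsilon_T)$ and replace the sample functions in (1) or (2) by

$$
x\mapsto\frac{L\tau^2}{20}\,F(x/\tau,i).
$$

A $\kappa$-controlled method for the rescaled problem induces one of the same cost for the original problem.

The rescaled sample gradients are $L$-Lipschitz. Gradient norms are multiplied by $2\epsilon/\epsilon_T$, so the threshold $\epsilon_T$ becomes $2\epsilon$. In the online case we take $\sigma_0=\sigma\epsilon_T/(2\epsilon)$, which makes the rescaled noise at most $\sigma$. By Lemma 1(a), the initial gap is at most

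$$
25T\cdot\frac{L\tau^2}{20}\le3\cdot10^6\,\frac{TS\epsilon^2}L .
$$

Choose $T=\lfloor c'\Gamma/\log\Gamma\rfloor$ with a small absolute constant $c'$. If $\Gamma_0$ is large enough, then $T\ge2$, $S=O(\log\Gamma)$, and the gap is at most $\Delta$. So Assumption 1 holds.

Since $\sigma_0^2=\sigma^2/(5184\,S\epsilon^2)$, the budgets allowed by Lemma 4 are at least constant multiples of

$$
\Big(\frac N\kappa\Big)^{2/3}\frac\Gamma{\log\Gamma}\qquad\text{and}\qquad\frac{\sigma^2}{\kappa^2\epsilon^2}\,\frac\Gamma{\log^2\Gamma}.
$$

For small $c$, the budget $B$ of the theorem therefore satisfies the hypothesis of Lemma 4, or else the problem is a finite sum and $B<N$. In the latter case no epoch can be opened and the count stays at $0$. In all cases the count reaches $T$ with probability at most $\frac18$, for every choice of the $\omega_i$.

Take $n_0$ and the $\omega_i$ from Lemma 2. With probability at least $\frac34$, the output and all visited points have gradient norm at least $2\epsilon$. ∎

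### Proof of Theorem 6

The matrix $H_k$ has condition number at most $\kappa$ and is fixed before $\xi_k$ is drawn. All gradients are evaluated at visited points. So the method is $\kappa$-controlled. The restrictions on $\kappa$ give $q\ge\kappa^2$, and hence $m\ge Cq$.

**Errors of the two estimates.** Given everything before $\xi_k$ is drawn, $\zeta_k=g_k-\nabla f(x_k)$ is an average of $m$ independent, identically distributed, centered vectors of norm at most $q\epsilon/2$. Online, this holds because $\sigma\le q\epsilon/2$. For finite sums, it holds because $2L\|x_k-\tilde x\|\le2Lq\tau=q\epsilon/2$.

Let $\psi_k=\|\hat g_k-\nabla f(x_k)\|$. At a refresh, $\mathbb E\psi_k^2\le\epsilon^2/(4C)$. Each of the at most $q$ following updates adds a conditionally centered error whose second moment is at most $L^2\tau^2/m$. Hence

$$
\mathbb E\psi_k^2\le\frac{\epsilon^2}{4C}+\frac{q\epsilon^2}{16m}\le\frac{\epsilon^2}C,\qquad\text{so}\qquad\mathbb E\psi_k\le\frac\epsilon{2048}.\tag{11}
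$$

**Probability of acceptance.** Condition on everything before $\xi_k$ is drawn, and suppose that $\|\nabla f(x_k)\|>\epsilon$ and $\psi_k\le\epsilon/4$. Then $\|\hat g_k\|\ge3\epsilon/4$ and $u_k^\top\nabla f(x_k)\ge\epsilon/2$. The part of $\nabla f(x_k)$ orthogonal to $u_k$ has norm at most $\epsilon/4$.

Let $Y=u_k^\top\zeta_k$ and $s^2=\mathbb EY^2$. We claim that $\mathbb P(Y\ge-\epsilon/4)\ge\frac1{16}$. If $s\le\epsilon/8$, this follows from Chebyshev's inequality. Otherwise $q\epsilon/(2m)\le s$, and expanding the fourth moment gives

$$
\mathbb EY^4\le3s^4+\Big(\frac{q\epsilon}{2m}\Big)^2s^2\le4s^4 .
$$

Hölder's inequality $s^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ then yields $\mathbb E|Y|\ge s/2$. Since $Y$ is centered,

$$
s/4\le\mathbb EY_+\le s\sqrt{\mathbb P(Y>0)},
$$

which proves the claim.

By Markov's inequality, $\mathbb P(\|\zeta_k\|>\kappa\epsilon/8)\le16q^2/(m\kappa^2)\le\frac1{32}$. So with probability at least $\frac1{32}$ we have both $Y\ge-\epsilon/4$ and $\|\zeta_k\|\le\kappa\epsilon/8$.

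On this event, the component of $H_kg_k$ along $u_k$ is at least $\kappa\epsilon/4$. Its orthogonal part has norm at most $\epsilon/4+\kappa\epsilon/8\le3\kappa\epsilon/8$. Because $\frac32<\sqrt3$, the angle between $H_kg_k$ and $u_k$ is below $60^\circ$, and the step is accepted.

Let $P_k$ be the unconditional probability of accepting step $k$. With (11), we have shown

$$
\mathbb P(\|\nabla f(x_k)\|>\epsilon)\le32P_k+\mathbb P(\psi_k>\epsilon/4)\le32P_k+\frac1{512}.\tag{12}
$$

**Descent.** A rejected step leaves $f$ unchanged. An accepted step satisfies

$$
f(x_{k+1})\le f(x_k)-\tau\Big(\frac{\|\hat g_k\|}2-\psi_k\Big)+\frac{L\tau^2}2\le f(x_k)-\tau\Big(\frac\epsilon4-\psi_k\Big).
$$

Summing over $k$, taking expectations and using (11), we find

$$
\frac1K\sum_{k<K}P_k\le\frac{16\Gamma}K+\frac1{512}\le\frac3{512}.
$$

By (12), the returned point has gradient norm above $\epsilon$ with probability at most $97/512<\frac14$.

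**Cost.** For finite sums, the algorithm evaluates at most $N\lceil K/q\rceil+4mK$ sample gradients. Both $N/q$ and $m$ are $O((N/\kappa)^{2/3})$, and $K=O(\Gamma)$.

Online, it evaluates at most $Cq^2\lceil K/q\rceil+3mK\le Cq^2+4mK$ sample gradients. Here $q=O(\sigma/\epsilon)$ and $m=O(\sigma^2/(\kappa^2\epsilon^2))$. These give the stated bounds. ∎

### Proof of Corollary 7

Theorem 6 at the largest admissible $\kappa$ gives the upper bounds, since the hypotheses on $\Gamma$ absorb the additive terms.

For necessity in (a), we may assume $\kappa\le N^{1/4}$. Theorem 5 then forces $(N/\kappa)^{2/3}/\log\Gamma=O(\sqrt N)$. In (b) it forces $\sigma^2/(\kappa^2\epsilon^2\log^2\Gamma)=O(\sigma/\epsilon)$. Solving for $\kappa$ gives both claims. ∎
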